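# A Parity Proof of the Utility Bound for Sum Auditing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the *utility* of online sum auditing under classical compromise, for a database of $n$ unrestricted real values that receives independent, uniformly random sum queries. Nabar, Marthi, Kenthapadi, Mishra and Motwani showed that the expected time to the first denial is at least $n/5$ and at most $n+\log n+O(1)$. We give a shorter, self-contained proof. If the answers determine a private value, then reducing the attacker's coefficients modulo 2 gives a nonempty set of query vectors whose sum is zero or a unit vector. A single union bound shows that this is unlikely. The argument yields the lower bound $\max\{n/5,\ n-\log_2 n-2\}$ for every $n$, and the same reduction yields the upper bound $n+2$. It also bounds the probability of an early denial when the database is updated on a schedule fixed in advance.

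## 1. INTRODUCTION

Suppose that a hospital lets researchers ask for the total cost of treating any group of its patients. A single total may be harmless, while several can be combined to reveal the bill of one patient. The hospital therefore installs an *auditor*, which refuses any query that would complete such a disclosure. A researcher will want to know how long the database can be used before the refusals begin.

Formally, the database holds real numbers $x_1,\ldots,x_n$, and a sum query with *query set* $Q\subseteq\{1,\ldots,n\}$ asks for $\sum_{i\in Q}x_i$. Let the query sets be independent and uniformly random, and let $T_{\text{denial}}$ be the index of the first query denied. Nabar et al. [5] study several auditing problems. Their main quantitative result, and the one we reprove, is the utility theorem [5, Theorem 8]:

$$E[T_{\text{denial}}]\ \ge\ n/5 .$$

They also show that the first $n/5$ queries are all answered with probability $1-o(1)$, and that $E[T_{\text{denial}}]\le n+\log n+O(1)$ [5, Theorem 9].

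We prove all three statements in sharper form. The obstacle to a direct union bound is that an attacker can combine $m$ answers using infinitely many choices of coefficients. Once the coefficients are scaled to coprime integers, however, it is enough to record which of them are odd. This leaves fewer than $2^m$ cases, and the probability of each is immediate.

Section 2 reviews earlier work and fixes the model. The proof is in Section 3. Section 4, which is not needed for the main result, applies the same argument to databases with updates, and Section 5 concludes.

## 2. BACKGROUND

### 2.1 Related Work

The sum auditor studied here is that of [1, 4], and the only earlier proof of the utility theorem that we know is in [5]. There the authors transpose the matrix of the first $m$ queries, split its $n$ rows into two halves, and observe that no denial occurs if each half spans $\mathbb{R}^m$. They prove by induction that a $d$-dimensional subspace contains at most $2^d$ vertices of the boolean cube, a fact usually credited to Odlyzko [6]. With this lemma they compare the growth of the rank to a sequence of coin tosses, and they finish with a Chernoff bound. Our proof needs none of these steps.

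In [2, Lemma 3.1], Ferber, Kwan and Sauermann exclude sparse kernel vectors of a random 0-1 matrix by scaling such a vector to have an odd entry, reducing modulo 2 and taking a union bound. This is the closest work in technique, and they point out that modular reduction is older still. The count we make modulo 2 is the standard one behind the Gilbert–Varshamov bound for linear codes [8], and our Theorem 2 is the familiar estimate for the rank of a random binary matrix. Our contribution is the observation that applying these ideas directly to the attacker's coefficients proves the whole utility theorem.

In [3], Kahn, Komlós and Szemerédi prove the much deeper result that a random square sign matrix, or equivalently a random square 0-1 matrix, is singular with exponentially small probability. Applied to the first $n$ queries and to the $n$ maximal minors of the first $n-1$ queries, this gives $T_{\text{denial}}=n$ with probability $1-o(1)$. In [7], So et al. use singularity estimates of this kind to show that $n$ random sums expose all $n$ inputs in secure aggregation. Our bounds are therefore not the sharpest obtainable for large $n$. Their interest lies in how little is needed to prove them.

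### 2.2 Preliminaries

**Query Vectors:** The $j$th query is represented by the indicator vector $v_j\in\{0,1\}^n$ of its query set $Q_j$. As in [5], *random queries* means that $v_1,v_2,\ldots$ are independent and uniform on $\{0,1\}^n$. The unit vectors are $e_1,\ldots,e_n$, and logarithms are to base 2.

**Classical Compromise:** The database is compromised when the answers determine some $x_i$ uniquely. For unrestricted real data, this happens exactly when $e_i$ lies in the real span of the answered query vectors. The auditor denies a query exactly when answering it would bring this about. Every query before the first denial is answered, so

$$T_{\text{denial}}=\min\{m:\ e_i\in\operatorname{span}_{\mathbb R}(v_1,\ldots,v_m)\text{ for some } i\}.$$

## 3. UTILITY

We begin with the main result.

**THEOREM 1.** *For random sum queries on $n\ge1$ records and every integer $m\ge0$,*

$$Pr\{T_{\text{denial}}\le m\}\ \le\ (n+1)\,2^{m-n}.$$

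*Consequently $E[T_{\text{denial}}]\ge\max\{n/5,\ n-\log n-2\}$.*

PROOF. Suppose that $T_{\text{denial}}\le m$, so that $\sum_{j=1}^m\lambda_jv_j=e_i$ for some $i$ and some real vector $\lambda$. This linear system has integer coefficients, so we may take $\lambda$ to be rational. Since $\lambda\neq0$, we can scale its entries to integers $c_1,\ldots,c_m$ with greatest common divisor 1. Then

$$\sum_{j=1}^m c_jv_j=d\,e_i ,$$

where $d$ is an integer because the left side is an integer vector. The set $S=\{j: c_j\text{ is odd}\}$ is nonempty, and reducing modulo 2 gives

$$\Big(\sum_{j\in S}v_j\Big)\bmod 2\ \in\ \{0,e_1,\ldots,e_n\}. \tag{1}$$

For each fixed nonempty $S\subseteq\{1,\ldots,m\}$, the left side of (1) is uniform on $\{0,1\}^n$, so (1) has probability $(n+1)2^{-n}$. There are fewer than $2^m$ such sets, and the union bound proves the first claim.

It remains to sum this estimate. Put $k=n-\lfloor\log n\rfloor-1\ge0$, so that $n+1\le2^{n-k}$. Then

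$$E[T_{\text{denial}}]=\sum_{m\ge0}Pr\{T_{\text{denial}}>m\}\ \ge\ \sum_{m=0}^{k-1}\big(1-2^{m-k}\big)\ >\ k-1\ \ge\ n-\log n-2 .$$

This exceeds $n/5$ for $n\ge6$, since $4n/5-\log n-2$ is positive at $n=6$ and increasing thereafter. For $n\le5$ we have $T_{\text{denial}}\ge1\ge n/5$. □

Taking $m=\lfloor n/5\rfloor$ gives the high probability statement of [5] with an explicit error term: a denial occurs among the first $n/5$ queries with probability at most $(n+1)2^{-4n/5}$.

The zero vector in (1) is essential, because compromise over the reals need not be compromise modulo 2. For example, the queries $x_1+x_2$, $x_1+x_3$ and $x_2+x_3$ reveal $x_1$ through $v_1+v_2-v_3=2e_1$. No combination of them is a unit vector modulo 2, but their sum is zero. Allowing this one extra value accounts for every even $d$.

The same reduction, applied to a vector orthogonal to the queries, bounds the time to the first denial from above.

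**THEOREM 2.** *For random sum queries on $n\ge1$ records and every integer $m\ge0$, $Pr\{T_{\text{denial}}>m\}\le2^{n-m}$. Consequently $E[T_{\text{denial}}]\le n+2$.*

PROOF. If $T_{\text{denial}}>m$, then $v_1,\ldots,v_m$ do not span $\mathbb{R}^n$, so some nonzero rational vector $z$ is orthogonal to all of them. Scale its entries to integers with greatest common divisor 1. The set $R=\{i:z_i\text{ is odd}\}$ is nonempty, and the equations $v_j\cdot z=0$ show that $|Q_j\cap R|$ is even for every $j\le m$. For a fixed nonempty $R$ this has probability $2^{-m}$, and there are fewer than $2^n$ choices of $R$. This proves the first claim, and hence

$$E[T_{\text{denial}}]\ \le\ n+\sum_{m\ge n}2^{n-m}\ =\ n+2 .$$

□

## 4. NON-STATIC DATABASES

In [5, Section 3.1], the sum auditor is extended to handle insertions, deletions and modifications. The extended auditor denies a query when answering it would determine a past or present value of a record, or the amount of a single modification. Its utility is not analyzed there, but the proof of Theorem 1 carries over.

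**THEOREM 3.** *Fix in advance a schedule of updates interleaved with $m\ge1$ sum queries. Suppose that at least $n\ge1$ records are present at each query, and that the query sets are independent, each uniform over the subsets of the records then present. Let $N$ be the number of initial records plus the number of insertions and modifications. Then, for the extended auditor,*

$$Pr\{T_{\text{denial}}\le m\}\ \le\ 2N\cdot2^{m-n}.$$

PROOF. Give each version of each record its own coordinate, so that the query vectors lie in $\{0,1\}^N$. The protected quantities correspond to the $N$ unit vectors, together with one vector $e_a-e_b$ for each modification that replaces version $b$ by version $a$. There are at most $N-1$ modifications, so there are at most $2N-1$ protected vectors.

A denial puts some protected vector $u$ in the span of $v_1,\ldots,v_m$. As before, $\sum_jc_jv_j=d\,u$ for integers $c_j$ with greatest common divisor 1, and $d$ is an integer because $u$ has a coordinate equal to 1. Thus, for some nonempty $S$, the sum $\sum_{j\in S}v_j$ is congruent modulo 2 to zero or to a protected vector. This allows at most $2N$ residues.

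Fix $S$ and one such residue, and condition on all but one of the queries in $S$. At most one value of the remaining query vector produces that residue, and this value has probability at most $2^{-n}$. A union bound over the sets and residues completes the proof. □

## 5. CONCLUSIONS

We derived the utility theorem of [5] from one reduction modulo 2 and one union bound. For uniformly random sum queries on unrestricted real data, the method places the expected time to the first denial between $n-\log n-2$ and $n+2$. It relies on compromise being a linear relation with integer coefficients, so a utility analysis for max and min queries, or for probabilistic compromise, would need a different idea.
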